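# Short Proofs for Inference in Adaptive Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande, Mackey, Syrgkanis and Taddy obtain confidence intervals from adaptively collected data by combining a debiasing method, $W$-decorrelation, with a martingale central limit theorem in which the normalization is random. We prove this theorem with a single Taylor expansion and no characteristic functions. The proof gives an explicit error bound and drops one of the four hypotheses. We then derive the confidence intervals without quoting any central limit theorem or the Lai–Wei theory of least squares. The assumption on the smallest eigenvalue of the design proves unnecessary for coverage, and so does moment stability whenever the regularization diverges.

## 1 Introduction

Suppose that outcomes $y_1,\dots,y_n$ follow the linear model

$$y_i=\langle x_i,\beta\rangle+\varepsilon_i, \tag{1}$$

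where each covariate $x_i\in\mathbb R^p$ may be chosen after the earlier outcomes are seen. Bandit experiments are the standard example. With such data, least squares can be consistent while its error remains far from Gaussian.

Deshpande et al. (2018), henceforth DMST, correct least squares so that the leading error is a martingale. Their main theorem (Theorem 6 there) is a central limit theorem (CLT) for a martingale divided by its own random standard deviation. Together with variance and bias bounds (their Theorems 3 and 4), it yields valid confidence intervals (their Proposition 7). The argument uses a backward recursion for characteristic functions and the almost sure theory of Lai and Wei (1982). We ask:

> How much of this machinery does valid inference need?

Our answer treats variance as a budget. If each summand spends a predictable share of a unit budget, we can assign the unspent part to an independent Gaussian. Lindeberg's proof for independent summands then applies almost unchanged. We obtain the following.

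- **A direct proof of the CLT:** The distance to normality is at most the sum of three quantities that DMST assume to vanish. Their fourth assumption is not used.
- **Bias and variance from one identity:** A matrix identity gives the variance bounds and supplies the budget. It also forces the eigenvalue bound needed to control the bias.
- **Coverage under fewer assumptions:** The intervals need no separate eigenvalue condition. They need no stability condition either, once the regularization diverges.
- **A correction:** The bound of DMST on the *expected* bias fails as printed, and we prove a repaired version. Neither the CLT nor coverage depends on it.

Section 2 states the results and Section 3 compares them with earlier work. Appendix A contains the proofs and Appendix B the correction.

## 2 Main results: a budget for the variance

We fix $p$ and a filtration $(\mathcal F_i)$. The covariate $x_i$ is $\mathcal F_{i-1}$-measurable. The noise $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The noises have a common law with mean zero, variance $\sigma^2>0$ and $\gamma=\mathbb E|\varepsilon_i/\sigma|^3<\infty$.

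For the regression results we assume $\|x_i\|^2\le C$, as DMST do in proving their Theorem 4. Matrix norms are operator norms, and $\xi$ denotes a standard normal variable.

### 2.1 The decorrelated estimator

Let $X$ be the matrix with rows $x_i^{\mathsf T}$. Let $\hat\beta$ be a least squares estimate, and put $\Delta=\hat\beta-\beta$ and $\hat\sigma^2=\|y-X\hat\beta\|^2/n$. For a deterministic $\lambda=\lambda(n)\ge1$, the weights of DMST are given by

$$M_0=I,\qquad w_i=\frac{M_{i-1}x_i}{\lambda+\|x_i\|^2},\qquad M_i=M_{i-1}-w_ix_i^{\mathsf T}. \tag{2}$$

Write $W=[w_1\cdots w_n]$ and $M=M_n=I-WX$. The decorrelated estimate $\hat\beta^d=\hat\beta+W(y-X\hat\beta)$ satisfies

$$\hat\beta^d-\beta=M\Delta+W\varepsilon\equiv\mathsf b+\mathsf v .$$

Each $w_i$ is $\mathcal F_{i-1}$-measurable, so $\mathbb E\,\mathsf v=0$ and $\operatorname{Var}(\mathsf v)=\sigma^2\mathbb E\{WW^{\mathsf T}\}$.

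### 2.2 Bias and variance

**Theorem 1 (Variance control).** *For every sequence of covariates,*

$$MM^{\mathsf T}+\sum_{i\le n}(2\lambda+\|x_i\|^2)\,w_iw_i^{\mathsf T}=I. \tag{3}$$

*Consequently $\|M\|\le 1$ and*

$$\frac{I-MM^{\mathsf T}}{2\lambda+C}\preceq WW^{\mathsf T}\preceq\frac{I-MM^{\mathsf T}}{2\lambda}. \tag{4}$$

Taking traces and expectations gives Theorem 3 of DMST. Only the lower bound uses the bound on the covariates.

**Theorem 2 (Bias control).** *The event $G=\{X^{\mathsf T}X\succeq\lambda I\}$ contains $\{\|M\|\le1/4\}$, and*

$$\mathbb E\{\|X\Delta\|^2\mathbf 1_G\}\le2\sigma^2p\log(1+Cn/\lambda). \tag{5}$$

*Suppose in addition that*

$$\|M\|^2\log n\to0\quad\text{in probability.} \tag{6}$$

*Then $\sqrt\lambda\,\mathsf b\to0$ and $\hat\sigma\to\sigma$ in probability.*

DMST assume $\mathbb E\|M\|^2=o(1/\log n)$, which implies (6).

### 2.3 The central limit theorem and coverage

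The main theorem does not involve model (1). Let $(D_{i,n},\mathcal F_{i,n})_{i\le n}$ be a square integrable martingale difference array. Put

$$S_n=\sum_{i\le n}D_{i,n},\qquad V_n=\sum_{i\le n}\mathbb E\{D_{i,n}^2\mid\mathcal F_{i-1,n}\},$$

with $V_n>0$ almost surely. Define

$$\delta_{a,n}=\mathbb E\sum_{i\le n}V_n^{-a/2}\Big|\mathbb E\{D_{i,n}^a\mid\mathcal F_{i-1,n},V_n\}-\mathbb E\{D_{i,n}^a\mid\mathcal F_{i-1,n}\}\Big|\qquad(a=1,2),$$

$$\delta_{3,n}=\mathbb E\sum_{i\le n}V_n^{-3/2}|D_{i,n}|^3 .$$

A *test function* is an $f\in C^3(\mathbb R)$ with $|f'|,|f''|,|f'''|\le1$.

**Theorem 3 (Martingale CLT).** *For every test function $f$,*

$$\big|\mathbb Ef(S_n/\sqrt{V_n})-\mathbb Ef(\xi)\big|\le\delta_{1,n}+\delta_{2,n}+\delta_{3,n}.$$

*If the right side tends to zero, then $S_n/\sqrt{V_n}\Rightarrow\mathsf N(0,1)$.*

This contains Theorem 6 of DMST. They assume that the three $\delta$'s vanish, and also that $\max_i\mathbb E\{D_{i,n}^2\mid\mathcal F_{i-1,n}\}/V_n\to0$ in probability.

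**Theorem 4 (Confidence intervals).** *Assume (6) and fix a unit vector $u$. Suppose that either*

1. *the array $D_{i,n}=\langle u,w_i\rangle\varepsilon_i$ has $\delta_{1,n}+\delta_{2,n}+\delta_{3,n}\to0$, or*
2. *$\lambda(n)\to\infty$.*

*Then*

$$\frac{\langle u,\hat\beta^d-\beta\rangle}{\hat\sigma\,\|W^{\mathsf T}u\|}\Rightarrow\mathsf N(0,1).$$

*In particular, for $\alpha\in(0,1)$, the interval $\langle u,\hat\beta^d\rangle\pm\hat\sigma\|W^{\mathsf T}u\|\,\Phi^{-1}(1-\alpha/2)$ covers $\langle u,\beta\rangle$ with probability tending to $1-\alpha$.*

The first case, with $u$ a coordinate vector, contains Proposition 7 of DMST. The second case requires no stability assumption. The reason is (3): a policy can influence when the variance is spent, but it cannot exceed the budget, and $M$ records what is left.

## 3 Related work

**The central limit theorem.** DMST prove their theorem by removing one increment at a time from the characteristic function. They expand both a complex exponential and a Gaussian factor, track four error terms, and conclude by Lévy's continuity theorem. The idea of conditioning on the normalizer is taken from their proof; see also Hall and Heyde (1980, Theorem 3.4).

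After this conditioning one could quote the general CLT of Dvoretzky (1972). That moves the work into a theorem which must also handle variances that sum to one only approximately. Our proof makes one expansion and needs no Fourier analysis, truncation or stopping time.

The replacement method is due to Lindeberg (1922), and its use for dependent variables goes back to Lévy (1937). The predictability of the unspent variance is exploited by Dvoretzky (1972), Bolthausen (1982) and Röllin (2018). Lemma 5 below is a variant of their arguments. It permits errors in the first two conditional moments and a budget that is not exhausted, so it serves both Theorem 3 and Theorem 4.

**Online debiasing.** The closest work on coverage is Khamaru et al. (2021). They prove normality of a rescaled version of the estimator without moment stability. Their proof shows that the variance stabilizes, then calls on a standard martingale CLT and on Lai and Wei (1982). Our proof replaces both of these inputs by short finite-sample inequalities.

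Identity (3) is not new. Its trace appears in DMST, and its matrix form underlies the stability argument of Khamaru et al. Ying et al. (2023, Lemma 3.7) give an analogue for other weights. We use it as a pathwise budget and as a source of the eigenvalue bound.

**Least squares.** The quadratic form and determinant bound behind (5) are those of Lai and Wei (1982). We take expectations immediately, which avoids their almost sure analysis. Chen et al. (2026) show that in dimension two or more, such quadratic forms admit no nontrivial scale-invariant bound without assumptions on the covariates.

## A Proofs of main results

Section A.2 is the entire proof of the main theorem and can be read on its own.

### A.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (2), $M_ix_i=M_{i-1}x_i-\|x_i\|^2w_i=\lambda w_i$. Multiplying $M_{i-1}=M_i+w_ix_i^{\mathsf T}$ by its transpose therefore gives

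$$M_{i-1}M_{i-1}^{\mathsf T}=M_iM_i^{\mathsf T}+(2\lambda+\|x_i\|^2)\,w_iw_i^{\mathsf T}.$$

Summing proves (3), and hence (4). It also shows that $\|M_i\|\le1$ for every $i$. ∎

*Proof of Theorem 2.* By (4), $\|W\|\le(2\lambda)^{-1/2}$. If $\|M\|\le1/4$, then every unit vector $u$ satisfies

$$\tfrac34\le\|u-Mu\|=\|WXu\|\le\|Xu\|/\sqrt{2\lambda}.$$

Thus $\|Xu\|^2\ge\lambda$, and $G$ holds.

For (5), define

$$A_i=\lambda I+\sum_{j\le i}x_jx_j^{\mathsf T},\qquad z_i=\sum_{j\le i}x_j\varepsilon_j,\qquad R_i=\|A_i^{-1/2}z_i\|,\qquad h_i=x_i^{\mathsf T}A_i^{-1}x_i .$$

The matrix $A_i$ is $\mathcal F_{i-1}$-measurable and $A_i\succeq A_{i-1}$, so

$$\mathbb E\{R_i^2\mid\mathcal F_{i-1}\}=z_{i-1}^{\mathsf T}A_i^{-1}z_{i-1}+\sigma^2h_i\le R_{i-1}^2+\sigma^2h_i .$$

Moreover $\det A_{i-1}/\det A_i=1-h_i\le e^{-h_i}$, which gives

$$\sum_{i\le n}h_i\le\log\det(A_n/\lambda)\le p\log(1+Cn/\lambda). \tag{7}$$

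Hence $\mathbb ER_n^2\le\sigma^2p\log(1+Cn/\lambda)$. On $G$ we have $A_n\preceq2X^{\mathsf T}X$, so $\|X\Delta\|^2=z_n^{\mathsf T}(X^{\mathsf T}X)^{-1}z_n\le2R_n^2$. This proves (5).

Under (6), $\mathbb P(G)\to1$, so $\|X\Delta\|^2=O_P(\log n)$. On $G$,

$$\lambda\|\mathsf b\|^2\le\|M\|^2\|X\Delta\|^2, \tag{8}$$

and the right side tends to zero in probability. Finally, $n\hat\sigma^2=\|\varepsilon\|^2-\|X\Delta\|^2$ by Pythagoras. The law of large numbers gives $\hat\sigma\to\sigma$. ∎

### A.2 Proof of Theorem 3: Central limit theorem

The indicator of a half-line lies between two multiples of test functions that agree with it outside an arbitrarily short interval. To prove convergence in law to $\xi$, it therefore suffices to consider test functions.

**Lemma 5.** *Let $Y_1,\dots,Y_n\in L^3$ be adapted to a filtration $(\mathcal H_i)$. Put $m_i=\mathbb E\{Y_i\mid\mathcal H_{i-1}\}$ and $q_i=\mathbb E\{Y_i^2\mid\mathcal H_{i-1}\}$. Let $s_i\ge0$ be $\mathcal H_{i-1}$-measurable with $T=\sum_is_i^2\le1$, and let $\xi$ be independent of $\mathcal H_n$. Then, for every test function $f$,*

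$$\Big|\mathbb Ef\Big(\sum_iY_i+\sqrt{1-T}\,\xi\Big)-\mathbb Ef(\xi)\Big|\le\sum_i\mathbb E\big\{|m_i|+|q_i-s_i^2|+|Y_i|^3\big\}.$$

*Proof.* Put $r_i=(1-s_1^2-\dots-s_i^2)^{1/2}$ and $U_i=Y_1+\dots+Y_i+r_i\xi$. We must compare $U_n$ with $U_0=\xi$.

Fix $i$, let $B=U_i-Y_i$, and let $\xi'$ be a standard normal independent of everything else. Given $\mathcal H_n$, the variables $r_{i-1}\xi$ and $r_i\xi+s_i\xi'$ have the same law. Therefore

$$\mathbb Ef(U_i)-\mathbb Ef(U_{i-1})=\mathbb E\{f(B+Y_i)-f(B+s_i\xi')\}.$$

Condition on $\mathcal H_{i-1}$ and $\xi$. Then $B$ is known, $Y_i$ has first two moments $m_i,q_i$, and $s_i\xi'$ has first two moments $0,s_i^2$. Taylor expansion at $B$, with $\mathbb E|\xi'|^3\le2$, gives

$$|\mathbb Ef(U_i)-\mathbb Ef(U_{i-1})|\le\mathbb E\big\{|m_i|+\tfrac12|q_i-s_i^2|+\tfrac16|Y_i|^3+\tfrac13s_i^3\big\}. \tag{9}$$

By convexity of $t\mapsto t^{3/2}$ and $s_i\le1$, we have $s_i^3\le q_i^{3/2}+\tfrac32|q_i-s_i^2|$. By Jensen's inequality, $\mathbb Eq_i^{3/2}\le\mathbb E|Y_i|^3$. Substitute these into (9) and sum over $i$. ∎

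*Proof of Theorem 3.* We may assume $\delta_{3,n}<\infty$. Apply Lemma 5 with

$$\mathcal H_i=\mathcal F_{i,n}\vee\sigma(V_n),\qquad Y_i=\frac{D_{i,n}}{\sqrt{V_n}},\qquad s_i^2=\frac{\mathbb E\{D_{i,n}^2\mid\mathcal F_{i-1,n}\}}{V_n}.$$

Here $T=1$. Since $V_n$ is $\mathcal H_0$-measurable and $\mathbb E\{D_{i,n}\mid\mathcal F_{i-1,n}\}=0$, the three sums in the lemma are exactly $\delta_{1,n}$, $\delta_{2,n}$ and $\delta_{3,n}$. ∎

### A.3 Proof of Theorem 4: Confidence intervals

Put $Y_i=\sqrt{2\lambda}\,\langle u,w_i\rangle\varepsilon_i/\sigma$ and $s_i=\sqrt{2\lambda}\,|\langle u,w_i\rangle|$. Let $Z=\sum_iY_i$ and $T=\sum_is_i^2=2\lambda\|W^{\mathsf T}u\|^2$. By (4),

$$\frac{1-\|M\|^2}{1+C/(2\lambda)}\le T\le1. \tag{10}$$

The statistic in the theorem equals

$$\frac{\sigma}{\hat\sigma}\cdot\frac{Z+\sqrt{2\lambda}\,\langle u,\mathsf b\rangle/\sigma}{\sqrt T}.$$

By (6) and (10), $T$ is bounded away from zero with probability tending to one. By Theorem 2 and Slutsky's lemma, it suffices to show that $Z/\sqrt T\Rightarrow\mathsf N(0,1)$.

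In the first case this is Theorem 3. In the second case, (10) gives $T\to1$ in probability. Apply Lemma 5 with $\mathcal H_i=\mathcal F_i$, so that $m_i=0$, $q_i=s_i^2$ and $\mathbb E|Y_i|^3=\gamma\,\mathbb Es_i^3$. Since $\lambda w_i=M_ix_i$ and $\|M_i\|\le 1$, we have $s_i\le\sqrt{2C/\lambda}$. Hence, for every test function $f$,

$$|\mathbb Ef(Z)-\mathbb Ef(\xi)|\le\mathbb E\sqrt{1-T}+\gamma\sqrt{2C/\lambda}\to0 .$$

Thus $Z$, and with it $Z/\sqrt T$, converges in law to $\mathsf N(0,1)$. ∎

## B The expected bias

Write $\lambda_{\min}$ for the smallest eigenvalue of $X^{\mathsf T}X$. Theorem 4 of DMST asserts that $\|\mathbb E\mathsf b\|^2/\operatorname{Tr}\operatorname{Var}(\mathsf v)\to0$ under the conditions

$$\mathbb E\|M\|^2=o(1/\log n),\qquad\mathbb P\{\lambda_{\min}\le\lambda\log\log n\}\le1/n\ \text{ for large }n. \tag{11}$$

Its proof treats $1/\lambda_{\min}$ as bounded on the exceptional event. Some condition of this kind is needed.

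**Proposition 6.** *Under (11) alone, the ratio can diverge. If also $\lambda_{\min}\ge c>0$ almost surely for large $n$, then $(\mathbb E\|\mathsf b\|)^2/\operatorname{Tr}\operatorname{Var}(\mathsf v)\to0$.*

*Proof of the first claim.* Take $p=1$, $\lambda=\sqrt n$ and noise uniform on $\{\pm1\}$. Let $N$ be $\mathcal F_0$-measurable with $\mathbb P(N=k)=2^{-k}$ for $k\ge1$, and set $x_1=N^{9/8}2^{-N}\le1$. For $i\ge2$, set $x_i=0$ if $\varepsilon_1=1$ and $i\le N$, and set $x_i=1$ otherwise.

When $N\le n/2$, we have $\lambda_{\min}\ge n/2$ and $0<M\le(1+n^{-1/2})^{-n/2}$. So (11) holds, and $\mathbb EM$ decays faster than any power of $n$.

On the event $\{N\ge n,\ \varepsilon_1=1\}$, we have $\Delta=1/x_1$ and $M\ge1/2$. Off this event $x_n=1$, so $|\Delta|\le2$. Therefore

$$\mathbb E\mathsf b\ge\tfrac14\sum_{k\ge n}k^{-9/8}-2\,\mathbb EM\ge n^{-1/8}$$

for large $n$. Since $\operatorname{Var}(\mathsf v)\le1/(2\sqrt n)$ by (4), the ratio diverges. ∎

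*Proof of the second claim.* By (4) and (11), $\operatorname{Tr}\operatorname{Var}(\mathsf v)\asymp1/\lambda$. We must therefore show that $\sqrt\lambda\,\mathbb E\|\mathsf b\|\to0$. The contribution of $G$ vanishes by (5), (8), (11) and Cauchy–Schwarz.

For the complement, define $A_i,R_i,h_i$ as in Section A.1, with $c$ in place of $\lambda$. As there, $\|\mathsf b\|\le\|\Delta\|\le\sqrt{2/c}\,R_n$. The Hessian of $\|z\|^3$ has norm $6\|z\|$, so

$$\|a+d\|^3\le\|a\|^3+3\|a\|\langle a,d\rangle+3\|a\|\|d\|^2+\|d\|^3 .$$

Choose $K$ such that $3\sigma^2r+\gamma\sigma^3\le(K+r^3)/(4p)$ for all $r\ge0$. Take $a=A_i^{-1/2}z_{i-1}$ and $d=A_i^{-1/2}x_i\varepsilon_i$. Since $\|a\|\le R_{i-1}$ and $h_i\le1$,

$$\mathbb E\{K+R_i^3\mid\mathcal F_{i-1}\}\le K+R_{i-1}^3+h_i(3\sigma^2R_{i-1}+\gamma\sigma^3)\le(K+R_{i-1}^3)\,e^{h_i/(4p)}.$$

Thus $(K+R_i^3)\exp\big(-\sum_{j\le i}h_j/(4p)\big)$ is a supermartingale, and (7) gives $\mathbb ER_n^3\le K(1+Cn/c)^{1/4}$.

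For large $n$, (11) gives $\mathbb P(G^c)\le1/n$. In particular $G$ is nonempty, so $\lambda\le Cn$. Hölder's inequality now yields

$$\sqrt\lambda\,\mathbb E\{\|\mathsf b\|\mathbf 1_{G^c}\}=O\big(n^{1/2}\,n^{1/12}\,n^{-2/3}\big)\to0 .\qquad∎$$
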